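# SHARP $L^p$ ERRORS FOR OPTIMAL TRAJECTORIES IN $L^1$, WITH AND WITHOUT VACUUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of Dumas and Santambrogio in which a curve of probability densities pays for its $L^1$ length, for congestion, and for a time-dependent potential. We work on the unit cube, with uniform initial density and no final cost. For Lipschitz potentials, the discretization on cells of size $h$ has error $O(h)$ in $L^2$. We construct examples showing that this order fails in every $L^p$ with $p>2$. For quadratic congestion and a sufficiently large bound on the Lipschitz constant, the worst-case uniform error has exact order $h^{2/(d+3)}$ in dimension $d\le3$. Among solutions bounded below by $1/2$, the exact order is $h^{1/2}$ for $d=1$ and $h^{1/2}|\log h|^{1/4}$ for every $d\ge2$. In these cases we also find the exact orders for all $p\ge 2$, and we show that they are the sharp moduli of continuity of the solution with respect to uniform perturbations of the potential.

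## 1. INTRODUCTION

This work concerns the stability of a variational problem coming from Mean Field Games [8] in which the agents move by jumps. When every jump has the same price, the total moving cost is proportional to the length in $L^1$ of the curve of densities. This model was proposed by Dumas and Santambrogio [5], with housing dynamics in mind, and developed in [6]. For Mean Field Games of impulse control, see also [2].

Let $\Omega=(0,1)^d$, $Q=(0,1)\times\Omega$ and $\lambda>0$. A curve $\rho:[0,1]\to L^1(\Omega)$ is *admissible* if every $\rho(t)$ is a probability density and $\rho(0)\equiv1$. We denote by $TV(\rho)$ its length in $L^1(\Omega)$, including a possible initial jump, and we consider

$$\min\Big\{F_V(\rho):=\lambda\, TV(\rho)+\int_Q\big(f(\rho)+V\rho\big)\ :\ \rho\text{ admissible}\Big\},\tag{1}$$

where $f\in C^3([0,\infty))$ and $f''\ge c_0>0$. For bounded $V$, the direct method gives a minimizer $\rho_V$, unique as an element of $L^2(Q)$.

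Two regularity results are proved in [5]. The first is a Lipschitz bound in time, which holds in the $L^2$ norm although the cost is an $L^1$ length. The second is a maximum principle: the densities at two locations differ by at most $1/c_0$ times the uniform distance between the potentials at these locations. Both proofs, and the simulations, go through densities which are constant on small cells.

One would like to extend this maximum principle so as to compare the solutions for two different potentials. This is possible without the mass constraint, since the problem then splits into scalar ones. Such an extension would also make the cell discretization converge uniformly at first order. We will see that it is false, and we will determine what replaces it.

Divide $\Omega$ into cubes of side $h$, with $1/h\in\mathbb N$. Let $\rho_V^h$ minimize $F_V$ among admissible curves which are constant on each cube. Time is not discretized. Let $\mathcal V_L$ be the set of $L$-Lipschitz functions on $Q$, and put

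$$\mathcal E_p(h):=\sup_{V\in\mathcal V_L}\|\rho_V-\rho^h_V\|_{L^p(Q)},\qquad \mathcal E^+_p(h):=\sup_{V\in\mathcal V_L,\ \rho_V\ge1/2}\|\rho_V-\rho^h_V\|_{L^p(Q)}.$$

For $f(\rho)=\rho^2/2$, $L\ge L_0(d,\lambda)$, small $h$ and $2\le p\le\infty$, we prove

$$\mathcal E_p(h)\asymp h^{\frac2p+\left(1-\frac2p\right)\frac2{d+3}}\qquad\text{if }d\le3,\tag{2}$$

$$\mathcal E_p^+(h)\asymp\begin{cases}h^{\frac12+\frac1p}&\text{if }d=1,\\[2pt] h^{\frac12+\frac1p}\min\{p,|\log h|\}^{1/4}&\text{if }d\ge2.\end{cases}\tag{3}$$

The constants depend on $d,\lambda,L$, but not on $p$ or $h$. The same expressions give the largest change in $\rho_V$ caused by a perturbation of uniform size $h$ within $\mathcal V_L$. In the plane, for instance, the uniform error has order $h^{2/5}$ in general and $h^{1/2}|\log h|^{1/4}$ away from vacuum.

The upper bounds hold for every $f$ as above. The lower bounds are worst-case statements, in which the potential depends on $h$. When $d\ge4$ and vacuum is allowed our bounds do not match: we only place $\mathcal E_\infty(h)$ between multiples of $h^{1/3}$ and $h^{2/(d+3)}$.

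We know of no earlier error estimate for (1), the approximation argument of [5] being based on compactness. For total variation denoising there is a large literature on $L^2$ errors (see [1] and its references). There the total variation acts on the discretized variables, and the $L^2$ rate is already delicate. Here the $L^2$ estimate is immediate, and the loss comes from the mass constraint.

The closest ideas come from selfish routing. Our example with vacuum is modeled on the Braess graphs of Roughgarden [10], which are used in [7, 3] to show that small deviations in the costs can be amplified by the size of a network. Our task is to realize such a network with a Lipschitz potential, to produce the deviations by mere averaging, and to convert the amplified cost into an error on the density. Without vacuum, the value function has Gaussian tails and this amplification is impossible. The remaining logarithmic effect was suggested by the theorem of Mertens and Zamir [9] that a bounded martingale with $n$ steps can have variation of order $\sqrt n$. None of these results is needed in the proofs.

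Section 2 contains the basic estimates and the general upper bound. Section 3 improves this bound in the absence of vacuum. Section 4 explains how to turn a finite network into a potential, and Sections 5 and 6 use this construction to prove the two lower bounds.

## 2. FIRST ESTIMATES

In this section and the next, constants depend only on $d$, $L$ and $f$. Dots denote time derivatives.

Let $\Pi_h$ be the averaging operator on the cells. The functionals $F_V$ and $F_{\Pi_hV}$ agree on cellwise constant curves, and $F_{\Pi_hV}(\Pi_h\rho)\le F_{\Pi_hV}(\rho)$ by Jensen's inequality. Hence

$$\rho_V^h=\rho_{\Pi_hV}.$$

**Lemma 2.1.** *For bounded $V,W$ we have $c_0\|\rho_V-\rho_W\|_2\le\|V-W\|_2$.*

*Proof.* Uniform convexity gives $F_V(\rho_W)\ge F_V(\rho_V)+\frac{c_0}2\|\rho_V-\rho_W\|_2^2$. Add the symmetric inequality and use Cauchy–Schwarz. $\square$

We will use optimality conditions in finite dimension. Let $W^K$ be the average of $W$ on the cubes of side $1/K$ in $Q$. Averaging does not increase $TV$, so $\rho_{W^K}$ is constant on these cubes. By Lemma 2.1 it converges to $\rho_W$ in $L^2$.

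Denote the values of $\rho_{W^K}$ and $W^K$ by $\rho_{k,i}$ and $W_{k,i}$, where $1\le k\le K$ is the time index, and set $\rho_{0,i}=1$. The Kuhn–Tucker conditions provide

$$z_{k,i}\in\lambda\,\partial|\cdot|(\rho_{k+1,i}-\rho_{k,i})\quad(0\le k<K),\qquad z_{K,i}=0,$$

and multipliers $\ell_k$ such that

$$K(z_{k,i}-z_{k-1,i})=\pi_{k,i}+W_{k,i}-\ell_k,\qquad \pi_{k,i}\in\partial f(\rho_{k,i}).\tag{4}$$

Here $f$ is extended by $+\infty$ on $(-\infty,0)$.

In the next lemma, the first estimate is a pointwise counterpart of [5, Theorem 3.3], and the second is the maximum principle of [5, Section 5].

**Lemma 2.2.** *Suppose that $W$ is bounded, $L$-Lipschitz in $t$, and satisfies $|W(t,x)-W(t,x')|\le L|x-x'|+\delta$. Then, outside a negligible set,*

$$c_0|\rho_W(t,x)-\rho_W(t',x)|\le2L|t-t'|,\qquad c_0|\rho_W(t,x)-\rho_W(t,x')|\le L|x-x'|+\delta.$$

*Proof.* It suffices to prove the discrete versions and let $K\to\infty$.

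Let $1\le k<K$. If some cell changes between $k$ and $k+1$, conservation of mass gives both a cell $i$ which increases and a cell $j$ which decreases. For any such pair, the sequence $z_{\cdot,i}-z_{\cdot,j}$ attains its largest possible value $2\lambda$ at $k$. Its second difference at $k$ is nonpositive, so (4) gives

$$(\pi_{k+1,i}-\pi_{k,i})+(\pi_{k,j}-\pi_{k+1,j})\le2L/K.$$

The two brackets are at least $c_0|\rho_{k+1,i}-\rho_{k,i}|$ and $c_0|\rho_{k+1,j}-\rho_{k,j}|$. This proves the first estimate.

Now fix any $i,j$, and suppose $r:=\max_k(\rho_{k,i}-\rho_{k,j})>0$. Let $\{a,\dots,b\}$ be a maximal interval of indices where the maximum is attained, so that $a\ge1$. The monotonicity of $\partial|\cdot|$ gives $z_{a-1,i}\ge z_{a-1,j}$ and $z_{b,i}\le z_{b,j}$, the latter also when $b=K$. Summing (4), we find

$$\sum_{k=a}^b(c_0r+W_{k,i}-W_{k,j})\le0,$$

which proves the second estimate. $\square$

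The upper bounds will be stated under the assumption

$$V\in\mathcal V_L,\qquad W\text{ is $L$-Lipschitz in }t,\qquad\|V-W\|_\infty\le\delta\le1.\tag{5}$$

For small $h$, this covers $W=\Pi_hV$ with $\delta=L\sqrt d\,h$.

**Theorem 2.3.** *Under (5), for $2\le p\le\infty$,*

$$\|\rho_V-\rho_W\|_p\le C\delta^{\frac2p+\left(1-\frac2p\right)\frac2{d+3}}.$$

*Proof.* By the two lemmas, $u:=\rho_V-\rho_W$ satisfies $\|u\|_2\le C\delta$ and $|u(y)-u(y')|\le C(|y-y'|+\delta)$ for $y,y'\in Q$. In particular $r:=\|u\|_\infty\le C$, and

$$\text{either}\quad r\le C\delta\quad\text{or}\quad|\{|u|\ge r/2\}|\ge c\,r^{d+1}.\tag{6}$$

In both cases $r^{d+3}\le C\delta^2$. We conclude by interpolation between $L^2$ and $L^\infty$. $\square$

## 3. THE UPPER BOUND WITHOUT VACUUM

Throughout this section we assume (5), with $\rho_V\ge1/2$ and $\delta$ small. The proof of Theorem 2.3 also applies with $V^K$ or $W^K$ in place of $W$ when $K\ge1/\delta$. Thus $\rho_W$, $\rho_{V^K}$ and $\rho_{W^K}$ all take values in $[1/4,C]$. We set

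$$u=\rho_V-\rho_W,\quad v=V-W,\quad\zeta=f'(\rho_V)-f'(\rho_W),\quad w(t,x)=-\int_t^1(\zeta+v)(s,x)\,ds.$$

Up to its sign, $w$ is the difference between the value functions of the two games.

**Lemma 3.1.** *If $\Phi\in C^1([0,1]\times\mathbb R)$ is nondecreasing in its second variable, then*

$$\int_Qu\,\partial_t[\Phi(t,w)]\le0.$$

*Proof.* Define $u^K,w^K$ in the same way from $V^K,W^K$. Let $(\rho,z)$ and $(\tilde\rho,\tilde z)$ be the corresponding solutions of (4). The densities are positive, so $\pi=f'(\rho)$. Hence the value $w_{k,i}$ of $w^K$ at time $k/K$ equals $z_{k,i}-\tilde z_{k,i}$, up to a term independent of $i$.

Suppose that, between $k$ and $k+1$, $\rho$ increases in cell $i$ and decreases in cell $j$. Then $z_{k,i}-z_{k,j}=2\lambda\ge\tilde z_{k,i}-\tilde z_{k,j}$, so $w_{k,i}\ge w_{k,j}$. Put $\varphi_{k,i}=\Phi(k/K,w_{k,i})$. Since the increments of $\rho$ sum to zero, we obtain

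$$\sum_i\varphi_{k,i}(\rho_{k+1,i}-\rho_{k,i})\ge0.$$

The opposite inequality holds for $\tilde\rho$.

We subtract, sum over $0\le k<K$, and sum by parts. The boundary terms vanish, because the initial densities agree, the final masses agree, and $\varphi_{K,i}$ does not depend on $i$. This gives $\int_Qu^K\partial_t[\Phi(t,w^K)]\le0$. The functions $u^K,w^K,\dot w^K$ are uniformly bounded and converge in $L^2$, so we can pass to the limit. $\square$

We now use an exponential weight, as is customary for Gaussian bounds (see [4]), together with a barrier which depends only on time.

**Lemma 3.2.** *For every $s\ge0$,*

$$\int_{\{|w|\ge s\}}\dot w^2\le C\delta^2e^{-cs^2/\delta^2}.$$

*Proof.* We have $u=a\zeta=a(\dot w-v)$, where $1/a=\int_0^1f''(\rho_W+ru)\,dr$. The function $a$ is bounded above and below by positive constants, and $|\dot a|\le C$ by Lemma 2.2. For a large constant $\Gamma$, the decreasing function $b(t)=e^\Gamma-e^{\Gamma t}$ therefore satisfies $-\partial_t(a\dot b)\ge1+a$.

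Given $\alpha>0$, set $y=w-\alpha\delta^2b$ and $\varphi=e^{\alpha y}$. After division by $\alpha$, Lemma 3.1 gives

$$\int_Qa\dot y^2\varphi+\delta^2\int_Qa\dot b\,\dot\varphi\le\int_Qav\dot y\varphi\le\frac12\int_Qa\dot y^2\varphi+\frac{\delta^2}2\int_Qa\varphi.$$

Since $\varphi(1,\cdot)=1$ and $\dot b(0)<0$, integration by parts yields $\int_Qa\dot b\dot\varphi\ge-C+\int_Q(1+a)\varphi$. Hence $\int_Q(\dot y^2+\delta^2)\varphi\le C\delta^2$, and consequently

$$\int_Q\dot w^2e^{\alpha w}\le C\delta^2e^{C\alpha^2\delta^2}.$$

The same argument applies to $(-u,-v,-w)$. We conclude by Markov's inequality with $\alpha=s/(2C\delta^2)$. $\square$

**Theorem 3.3.** *Assume (5), $\rho_V\ge1/2$ and $\delta\le\delta_0(d,L,f)$. Then, for $2\le p\le\infty$,*

$$\|\rho_V-\rho_W\|_p\le C\delta^{\frac12+\frac1p}\min\{p,|\log\delta|\}^{1/4}.$$

*Proof.* We use a local version of Landau's inequality. Let $C_1$ bound $|\zeta|$ and $|\dot\zeta|$. For $\sqrt\delta\le r\le C_1$, divide $(0,1)$ into equal intervals of length between $r/(4C_1)$ and $r/(2C_1)$.

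Fix $x$, and suppose that $|\zeta(\cdot,x)|\ge r$ somewhere in one of these intervals $I$. Then $\dot w=\zeta+v$ has constant sign on $I$, with $|\dot w|\ge r/4$. It follows that $|w|\ge r|I|/16\ge cr^2$ on at least half of $I$. Summing over such intervals, integrating in $x$ and using Lemma 3.2, we obtain

$$|\{|\zeta|\ge r\}|\le\frac{32}{r^2}\int_{\{|w|\ge cr^2\}}\dot w^2\le\frac{C\delta^2}{r^2}e^{-cr^4/\delta^2}\qquad(r\ge\sqrt\delta).\tag{7}$$

Recall that $|u|$ and $|\zeta|$ are comparable, and that $\|\zeta\|_2\le C\delta$. For finite $p$ we deduce

$$\int_Q|\zeta|^p\le C\delta^{1+p/2}\Big(1+p\int_1^\infty s^{p-3}e^{-cs^4}ds\Big)\le C^pp^{p/4}\delta^{1+p/2}.$$

Comparing (6) with (7) gives $\|u\|_\infty^4\le C\delta^2|\log\delta|$. This also settles the range $p\ge|\log\delta|$, where $\delta^{1/p}\ge1/e$. $\square$

## 4. FROM NETWORKS TO POTENTIALS

From now on $f(\rho)=\rho^2/2$, and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$ and $\lambda$.

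We call a triple $(\rho,z,\nu)$ of bounded functions *certified* if $\rho$ is admissible, $\rho$ and $z$ are Lipschitz in $t\in[0,1]$ uniformly in $x$, and

$$|z|\le\lambda,\qquad z(1,\cdot)=0,\qquad z\dot\rho=\lambda|\dot\rho|,\qquad\nu\ge0,\qquad\nu\rho=0.$$

**Lemma 4.1.** *If $(\rho,z,\nu)$ is certified and $V=\dot z-\rho+\nu+\ell(t)$ with $\ell$ bounded, then $\rho=\rho_V$.*

*Proof.* For an admissible $\tilde\rho$, integration by parts gives $\lambda TV(\tilde\rho)\ge-\int_Q\dot z(\tilde\rho-1)$, with equality for $\tilde\rho=\rho$. Thus

$$F_V(\tilde\rho)-F_V(\rho)\ge\int_Q(\rho+V-\dot z)(\tilde\rho-\rho)=\int_Q\nu\tilde\rho\ge0.\qquad\square$$

We will build two certified triples. The first solves the problem for a Lipschitz potential $V$. The second solves it for a potential which is close in $L^2$ to the average of $V$.

**Averages.** Let $S_h$ be the average on the cube of side $h$ centered at $x$, functions being extended by even reflection. This operator maps $\mathcal V_L$ into itself. In the sequel $\Pi$ denotes either $\Pi_h$ or $S_h$, and *near* means within distance $h$ in the maximum norm of $\mathbb R^d$. In both cases $\Pi$ preserves integrals, and $\Pi\phi(x)$ is an average of values of $\phi$ near $x$. At distance more than $h$ from $\partial\Omega$, it sends an $h$-periodic function of $x_1$ to its mean.

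We fix nonnegative, Lipschitz, 1-periodic functions $\theta,\vartheta$ with mean 1 such that

$$\theta\vartheta=0,\qquad\theta(y)+\theta(y+\tfrac12)=2.$$

For instance, $\theta-1$ can be the truncation of $2\cos2\pi y$ to $[-1,1]$.

**Networks.** A *network* consists of the following data.

- A small time scale $\tau$ and a number $\varepsilon\in(0,1]$, with $h\le\varepsilon\tau$.
- A smooth function $\sigma(t,x)=\sigma_0(t)\sigma_1(x_1)$, independent of $h$, with $|\sigma_0|,|\sigma_1|\le1$ and $\sigma_0(1)=0$. We take $\sigma_1=1$ on $[0,\frac25]$ and $\sigma_1=-1$ on $[\frac35,1]$.
- Finitely many times $s$, called *nodes*, whose *windows* $[s-2\tau,s+2\tau]$ are disjoint and contained in $[0.3,0.7]$. Each node has a *price* $P_s\in[-\tau^2,\tau^2]$.
- Finitely many disjoint boxes $D\subset\Omega$, called *districts*, with sides at least $20\varepsilon\tau$ and at distance more than $h$ from $\partial\Omega$. Each has a nonempty set $N_D$ of nodes. During the window of $s\in N_D$, the function $\sigma$ equals a constant $\sigma_{D,s}\in\{\pm1\}$ near $D$.
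- For each district, a Lipschitz function $\gamma_D(t,y)\in[0,\tau^2]$, 1-periodic in $y$ and zero for $t\notin[\frac15,\frac45]$. During the window of $s\in N_D$, its mean in $y$ is a constant $\bar\gamma_{D,s}$.
- A distinguished cubic district $T$, with $\gamma_T=0$, $N_T=\{s',s''\}$ and
$$s''=s'+40\tau,\qquad\sigma_{T,s'}=\sigma_{T,s''}=1,\qquad P_{s'}=0,\qquad P_{s''}=\tau^2.$$

The error will be observed in $T$, which receives mass at $s''$ in the first solution and at $s'$ in the second.

Fix a smooth $\beta:\mathbb R\to[0,1]$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$, and put $\beta_s(t)=\beta((t-s)/\tau)$. Let $H_s$ be 0 before $s-\tau$, 1 after $s+\tau$, and affine in between. Fix also a smooth $\chi:[0,1]\to[0,1]$, equal to 0 on $[0,\frac16]$ and to 1 on $[\frac15,1]$.

With $d_D(x)=\operatorname{dist}(x,D^c)/(\varepsilon\tau)$, we define the cutoffs

$$\phi_D=\min\{1,(d_D-1)_+\},\qquad\psi_D=\min\{1,(d_D-4)_+\}.$$

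The *core* of $D$ is $\{d_D\ge6\}$. We have $\psi_D=1$ near the core, and the rest of $D$ has measure $O(\tau)$.

Let $R_D(t)$ be the continuous function which equals $P_s+\sigma_{D,s}\bar\gamma_{D,s}$ on the window of each $s\in N_D$, and is affine between consecutive such windows. We extend it by constants up to $t=\frac14$ and $t=\frac34$, then affinely so that it vanishes at $\frac15$ and $\frac45$, and then by zero. Finally we set

$$g=6\tau^2\chi+\sum_D\phi_D\Big(\gamma_D(t,x_1/h)-6\tau^2\sum_{s\in N_D}\beta_s\Big),\qquad z=\sigma(\lambda-g),$$

$$P=\sum_sP_s\beta_s,\qquad R=(\Pi\psi_T)R_T+\sum_{D\ne T}\mathbb 1_DR_D,\qquad\hat z=\Pi z-P+R.$$

Direct differentiation shows that $\dot z$ has Lipschitz constant $O(1/\varepsilon)$ provided that

$$|\gamma_D|+|\partial_t\gamma_D|+|\partial_y\gamma_D|+|\partial_t\partial_y\gamma_D|\lesssim h,\qquad|\partial_t^2\gamma_D|\lesssim1.\tag{8}$$

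Apart from Lipschitz constants, all the estimates below are uniform in $\varepsilon$.

**Lemma 4.2.** *For small $\tau$ we have $|z|,|\hat z|\le\lambda$, and both functions vanish at $t=1$. Moreover, let $s\in N_D$, $|t-s|\le\tau$ and $d_D(x)\ge3$. Then*

$$z=\sigma_{D,s}\big(\lambda-\gamma_D(t,x_1/h)\big),$$

*and $\hat z=\sigma_{D,s}\lambda$ unless $(D,s)=(T,s'')$.*

*Proof.* We have $0\le g\le7\tau^2$, and the claims on $z$ follow from its definition. For $t\notin[\frac15,\frac45]$ we have $\hat z=\Pi z$. Let then $t\in[\frac15,\frac45]$.

Suppose first that $x\in D$ and that $t$ lies in the window of some $s\in N_D$. Near $x$ we have

$$g=6\tau^2(1-\phi_D\beta_s)+\phi_D\gamma_D\ge3\tau^2(1-\beta_s)+\gamma_D.$$

If $D\neq T$, it follows that

$$\lambda-\sigma_{D,s}\hat z=\Pi g-\bar\gamma_{D,s}-\sigma_{D,s}P_s(1-\beta_s)\in[0,8\tau^2].$$

This quantity vanishes when $\beta_s=1$ and $\phi_D=1$ near $x$. If $D=T$, we must add the term $(1-\Pi\psi_T)P_s$, which lies in $[0,\tau^2]$ and vanishes for $s=s'$.

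In all other cases $g\ge6\tau^2$ near $x$. Thus $|\Pi z|\le\lambda-6\tau^2$, while $|P|+|R|\le3\tau^2$. $\square$

We put

$$A:=\tau/36,\qquad q:=A\int_\Omega\psi_T\asymp\tau|T|.$$

By varying the side of $T$, we can give $q/A$ any small value such that

$$q/A\ge(20\varepsilon\tau)^d.\tag{9}$$

**Proposition 4.3.** *There is $c_*=c_*(d)>0$ such that the following holds for small $\tau$. Let $(\rho,z,\nu)$ and $(\hat\rho,\hat z,\hat\nu)$ be certified. Suppose that $\rho=1+A\psi_TH_{s''}$ and $\nu=0$ near $T$, and that $\hat\rho=1+A(\Pi\psi_T)H_{s'}$ and $\hat\nu=0$ in $T$. Suppose also that*

$$\mathcal R:=\dot R-(\hat\rho-\Pi\rho)+\hat\nu-\Pi\nu\qquad\text{satisfies}\qquad\int_0^1\!\!\int_{\Omega\setminus T}\mathcal R^2\le c_*\tau^2q.\tag{10}$$

*Then $V:=\dot z-\rho+\nu$ satisfies $\rho_V=\rho$ and*

$$\|\rho_V-\rho_{\Pi V}\|_p\gtrsim\tau q^{1/p}\qquad(2\le p\le\infty).$$

*Proof.* By Lemma 4.1, $\rho=\rho_V$, and $\hat\rho$ is the solution for the potential

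$$\partial_t\hat z-\hat\rho+\hat\nu+\dot P=\Pi V+\mathcal R.$$

Let $\Lambda^2=\tau A^2\int_\Omega(\Pi\psi_T)^2\asymp\tau^2q$. In $T$ we have

$$\mathcal R=(\Pi\psi_T)\big(\dot R_T-A(H_{s'}-H_{s''})\big).$$

The last factor is at most $A$ in absolute value on the two windows, equals $-20\tau^2$ on $(\frac34,\frac45)$, and vanishes elsewhere. Hence $\int_0^1\int_T\mathcal R^2\le9\Lambda^2$. If $c_*$ is small, then $\|\mathcal R\|_2\le4\Lambda$, and Lemma 2.1 gives $\|\rho_{\Pi V}-\hat\rho\|_2\le4\Lambda$.

On $G=(s'+\tau,s''-\tau)\times T$ we have $\hat\rho-\rho=A\Pi\psi_T$, whose norm in $L^2(G)$ is $\sqrt{38}\,\Lambda$. Therefore

$$\|\rho_{\Pi V}-\rho_V\|_{L^2(G)}\ge2\Lambda\gtrsim\tau|G|^{1/2}.$$

Since $|G|\asymp q$, Hölder's inequality concludes the proof. $\square$

## 5. AN EXAMPLE WITH VACUUM

The nodes of our first network alternate between early and late times. Consecutive nodes are joined by districts which are empty shortly before and after these times. Each pair of districts raises the price by a multiple of $h$.

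**Theorem 5.1.** *Let $f(\rho)=\rho^2/2$ and $d\ge1$. There are $L_0,c,h_0>0$, depending on $d$ and $\lambda$, such that for every mesh size $h\le h_0$ some $V\in\mathcal V_{L_0}$ satisfies*

$$\|\rho_V-\rho_{\Pi V}\|_p\ge c\,h^{\frac2p+\left(1-\frac2p\right)\max\left\{\frac2{d+3},\frac13\right\}}\qquad(2\le p\le\infty).$$

*Proof.* **Step 1. The network.** Let $\kappa\in(0,1)$ be a small constant. Let $M$ be the smallest even integer with

$$M\ge\kappa h^{-\min\{(d-1)/(d+3),\,1/3\}},$$

and put $\tau^2=Mh/6$. For small $h$ we have $\tau\lesssim h^{2/(d+3)}$ and $M\tau\lesssim\kappa^{3/2}$.

Take $\sigma_0=1$ on $[0,\frac16]\cup[\frac35,\frac45]$ and $\sigma_0=-1$ on $[\frac14,\frac25]$. For $0\le j<M$, the nodes and prices are

$$s_j=\tfrac23-5j\tau,\quad P_{s_j}=\tfrac{jh}6\quad(j\text{ even}),\qquad\quad s_j=\tfrac13+5j\tau,\quad P_{s_j}=\tfrac{(j-3)h}6\quad(j\text{ odd}).$$

We add the node $s_M=\frac23+40\tau$, with price $Mh/6=\tau^2$, and we set $s'=s_0$ and $s''=s_M$. All the functions $\gamma_D$ are zero.

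For $0\le j<M$, let $D_j=I_j\times(\frac14,\frac34)^{d-1}$, with nodes $s_j$ and $s_{j+1}$. Here the $I_j\subset(0.85,0.95)$ are disjoint intervals of length $1/(20M)$, translates of each other by multiples of $h$. The profiles

$$B_j(x)=h\,\psi_{D_j}(x)\,\theta(x_1/h)$$

have a common integral, which we take as $q$. Thus $q\asymp h/M\asymp h^2/\tau^2$.

Since $q/A\asymp h^2/\tau^3\gtrsim\tau^d$, condition (9) holds for a small constant $\varepsilon$. We place $T$ and $M-1$ disjoint translates $T_1,\dots,T_{M-1}$ of it in $(\frac14,\frac13)^d$. This is possible because their total volume is $O(h/\tau)$, which tends to zero. The only node of $T_j$ is $s_j$.

**Step 2. The two solutions.** Fix a Lipschitz probability density $\rho_*(x_1)$ which is at least 1 on $[0,\frac15]$, equal to 1 on $[\frac15,\frac23]$, at most 1 on $[\frac23,\frac34]$, and zero on $[\frac34,1]$. Put

$$\rho^\circ=1+\min\{6t,1\}(\rho_*-1)+A\sum_{j=1}^{M-1}(-1)^j\psi_{T_j}H_{s_j},\qquad O_j=(-1)^j(H_{s_{j+1}}-H_{s_j}).$$

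The function $O_j$ rises from 0 to 1 at the early node of $D_j$, and returns to 0 at its late node. We define

$$\rho=\rho^\circ+\sum_{j\text{ odd}}B_jO_j+A\psi_TH_{s_M},\qquad\hat\rho=\Pi\Big(\rho^\circ+\sum_{j\text{ even}}B_jO_j+A\psi_TH_{s_0}\Big).$$

Both curves are nonnegative. At each node where a curve moves, one district gains mass $q$ and another loses it, so both curves are admissible. Their time derivatives have the sign of $\sigma$ wherever they do not vanish. At such points the corresponding function $z$ or $\hat z$ equals $\lambda\sigma=\pm\lambda$. This follows from Lemma 4.2 at the nodes, and from $g=0$ when $t\le\frac16$.

Let $J=[\frac15,\frac14]\cup[\frac34,\frac45]$. Fix a Lipschitz function $\nu_0\ge0$, equal to 1 on $J\times\{x_1\ge0.82\}$, and zero if $t\le\frac16$, or $t\in[0.3,0.7]$, or $x_1\le0.8$. Set

$$\nu=\nu_0+3h\,\vartheta(x_1/h)\sum_{j\text{ odd}}\psi_{D_j}O_j,\qquad\hat\nu=\Pi\nu_0-\mathbb 1_J(t)\sum_j\mathbb 1_{D_j}\dot R_{D_j}.$$

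We have $\hat\nu\ge0$ because $|\dot R_{D_j}|\le20\tau^2$ on $J$. The supports and the identity $\theta\vartheta=0$ give $\nu\rho=\hat\nu\hat\rho=0$. Both triples are therefore certified. Moreover $V=\dot z-\rho+\nu$ has Lipschitz constant $O(1/\varepsilon)$.

**Step 3. The residual.** Outside the districts, $\mathcal R=0$. In $T_j$ we have $\mathcal R=\dot R_{T_j}=O(\tau^2)$. These districts contribute $O(\tau^4\cdot h/\tau)=O(h^2M\tau)$ to the integral in (10).

In $D_j$, the residual vanishes before the early window and after the late one, by the choice of $\hat\nu$. At the other times it is $O(h)$. In the core and between the two windows it equals

$$\dot R_{D_j}-h\quad(j\text{ even}),\qquad\dot R_{D_j}+h-3h\quad(j\text{ odd}).$$

The late price exceeds the early one by $h/3$ for even $j$ and by $2h/3$ for odd $j$, and the windows are at distance $\frac13+O(M\tau)$. Both expressions are thus $O(hM\tau)$. The two windows have length $O(\tau)$, and the parts of the $D_j$ outside their cores have total measure $O(M\tau)$. Altogether,

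$$\int_0^1\!\!\int_{\Omega\setminus T}\mathcal R^2\lesssim h^2M\tau\lesssim\kappa^{3/2}\tau^2q.$$

We fix $\kappa$ so that (10) holds. Proposition 4.3 gives the lower bound $\tau q^{1/p}\asymp h^{2/p}\tau^{1-2/p}$, and $\tau\asymp h^{\max\{2/(d+3),1/3\}}$. $\square$

## 6. AN EXAMPLE WITHOUT VACUUM

In the previous proof, $R_D$ returned to zero at no cost while $D$ was empty. Without vacuum, its slope must be produced by an actual difference of densities, and mass must be balanced at every node. We achieve this with $n$ layers of geometrically increasing volume, each of which changes the price by about $h/\sqrt n$.

**Theorem 6.1.** *Let $f(\rho)=\rho^2/2$ and $d\ge1$. There are $L_0,c,h_0>0$, depending on $d$ and $\lambda$, such that for every mesh size $h\le h_0$ and every $p\in[2,\infty]$ some $V\in\mathcal V_{L_0}$ satisfies $\rho_V\ge1/2$ and*

$$\|\rho_V-\rho_{\Pi V}\|_p\ge\begin{cases}c\,h^{\frac12+\frac1p}&\text{if }d=1,\\[2pt] c\,h^{\frac12+\frac1p}\min\{p,|\log h|\}^{1/4}&\text{if }d\ge2.\end{cases}$$

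*Proof.* Let $m_0$ be a large multiple of 4, to be fixed in Step 4. Let $m\ge m_0$ be a multiple of 4 such that $2^{m^2}\le h^{-1/4}$, with $m=m_0$ if $d=1$. We put

$$n=m^2,\qquad\eta=h/m,\qquad\tau^2=2hm.$$

Until the end of Step 4, the implicit constants do not depend on $m$.

**Step 1. A discrete identity.** Fix $\xi\in C_c^\infty((\frac14,\frac34);[0,1])$ with $\xi=1$ on $[\frac13,\frac23]$. For $j\in\mathbb Z$, write $\xi_j=\xi(j/m)$, and let $\Delta$ denote the centered second difference in $j$. Set

$$X_j=\xi_{j-1}+2\xi_j+\xi_{j+1},\qquad Y_j=\Delta\xi_j.$$

Then

$$\Delta\big((-1)^jY_j\big)=-(-1)^j\Delta X_j,\qquad|Y_j|+|\Delta X_j|\lesssim1/n.$$

Let $a_k=(n-k)(1-2^{-k})$, so that $a_0=a_n=0$. For $0\le k<n$, define

$$U_k(j)=\eta\Big[\big(a_{k+1}-\tfrac12a_k\big)X_j+(-1)^{j+k}\big(a_{k+1}+\tfrac12a_k\big)Y_j\Big].$$

This sequence vanishes for $j\le0$ and for $j\ge m$, and it satisfies

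$$\Delta U_k(j)=\begin{cases}-\eta\,a_k\,\Delta X_j&\text{if }j+k\text{ is even},\\ 2\eta\,a_{k+1}\,\Delta X_j&\text{if }j+k\text{ is odd}.\end{cases}\tag{11}$$

Since $a_{k+1}-\frac12a_k=\frac12(n-k-2+2^{-k})$, we also have

$$U_k(j)=\tfrac12\eta(n-k)X_j+O(\eta).\tag{12}$$

**Step 2. The network.** Take $\sigma_0=1$ on $[0,\frac45]$, and let $t_j=\frac13+\frac j{4m}$. The nodes are indexed by the pairs $(j,l)$ with $0\le j\le m$, $0\le l\le n$ and $j+l$ even:

$$s_{j,l}=t_j+40l\tau\quad(l<n),\qquad s_{j,n}=t_j-40\tau,\qquad P_{s_{j,l}}=\tfrac12\eta(n-l)X_j.$$

We take $s'=s_{m/2,n}$ and $s''=s_{m/2,0}$. Their prices are $0$ and $2\eta n=\tau^2$, as required.

Let $\mu=c_d2^{-n}$, with $c_d>0$ a small dimensional constant. Then $\mu\gtrsim h^{1/4}\gg\tau$. For $0\le k<n$, choose disjoint districts

$$D_k^+=I_k\times(\tfrac14,\tfrac34)^{d-1},\qquad I_k\subset(0.1,0.3),\qquad\int\psi_{D_k^+}=2^k\mu.$$

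Let $D_k^-$ be the translate of $D_k^+$ by $h\lceil0.6/h\rceil$ in the first coordinate. The sign $\sigma_{D,s}$ of $D_k^\pm$ is $\pm1$. Both districts have the nodes

$$s_j^k:=\begin{cases}s_{j,k}&\text{if }j+k\text{ is even},\\ s_{j,k+1}&\text{if }j+k\text{ is odd},\end{cases}\qquad0\le j\le m.$$

By (12), $e_k(j):=U_k(j)-P_{s_j^k}$ satisfies $|e_k(j)|\le K_1\eta$ for a constant $K_1$, and it vanishes for $j=0,m$. Let $E_j=K_1\eta$ for $0<j<m$, and $E_j=0$ otherwise. We define

$$\gamma_{D_k^\pm}(t,y)=\sum_{j=0}^m\big(E_j\pm e_k(j)\big)\,\beta\big(16m(t-t_j)\big)\,\vartheta(y+\tfrac j2).$$

These functions satisfy (8), and they take values in $[0,\tau^2]$ if $m_0$ is large. For small $h$, the $j$-th bump equals 1 on the windows of all the nodes $s_{j,l}$, and the other bumps vanish there. Hence, on the window of $s_j^k$, the function $R_{D_k^\pm}$ takes the value

$$U_k^\pm(j):=U_k(j)\pm E_j.$$

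Finally, place $T$ in $(0.32,0.38)^d$, with $q=h\mu$. Since $q/A=18\mu\tau/m$, condition (9) holds with $\varepsilon=1$ when $d\ge2$ and $h$ is small. When $d=1$, it holds with a constant $\varepsilon$ depending on $m_0$.

**Step 3. The two solutions.** By (11), there is a constant $K_2$ with $4m|\Delta U_k^\pm(j)|\le K_2h$. Let $\omega$ and $\hat\omega$ be the probability densities proportional to $\psi_{D_0^-}\theta(x_1/h)$ and to $\psi_{D_{n-1}^-}$, respectively. We take $\nu=\hat\nu=0$ and

$$\rho=1+\sum_{k,\pm}\psi_{D_k^\pm}\sum_{j=0}^m\Big(\pm K_2h\,\theta\big(\tfrac{x_1}h+\tfrac j2\big)\Big)H_{s_j^k}+(A\psi_T-q\omega)H_{s''},$$

$$\hat\rho=1+\sum_{k,\pm}\psi_{D_k^\pm}\sum_{j=0}^m\Big(\pm K_2h+4m\,\Delta U_k^\pm(j)\Big)H_{s_j^k}+(A\Pi\psi_T-q\hat\omega)H_{s'}.$$

Both functions equal $1+O(\tau)$, and hence exceed $1/2$.

The mass of $\rho$ is constant, because $D_k^-$ is a translate of $D_k^+$ by a multiple of $h$. In the mass of $\hat\rho$, the terms containing $K_2$ or $E_j$ cancel between $D_k^+$ and $D_k^-$. The node $s_{j,l}$ belongs to the districts with indices $k=l$ and $k=l-1$. By (11), the remaining change of mass at this node is

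$$8m\mu\eta\,\Delta X_j\,\big(-2^la_l+2^{l-1}\cdot2a_l\big)=0.$$

This includes $l=0$ and $l=n$, where one of the two indices is absent and $a_l=0$.

In each district both curves move only at the nodes of that district, in the direction of $\sigma$. For the terms with $\omega$ and $\hat\omega$, note that $s''=s^0_{m/2}$, that $s'=s^{n-1}_{m/2}$, and that $m/2$ is even. Wherever $\rho$ moves we have $\gamma_D=0$, since $\theta\vartheta=0$. By Lemma 4.2, both triples are certified.

To estimate the Lipschitz constant of $\rho$, we write

$$\sum_j\theta(y+\tfrac j2)H_{s_j^k}=\sum_jH_{s_j^k}+(\theta(y)-1)\sum_j(-1)^jH_{s_j^k}.$$

The last sum lies in $[0,1]$, so the part of $\rho$ which oscillates at scale $h$ has amplitude $O(h)$. The same holds for $q\omega$, because $q=h\mu$. All the other terms have amplitude $O(\tau)$ and vary at scales at least $\varepsilon\tau$. Thus $V=\dot z-\rho$ has Lipschitz constant $O(1/\varepsilon)$.

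**Step 4. The residual.** The terms with $q\omega$ and $q\hat\omega$ have size $O(h)$ and mass at most $q$. They contribute $O(hq)$ to the integral in (10), and we leave them aside.

In the core of $D=D_k^\pm$, the residual is then $\dot R_D-r_D$, where

$$r_D=4m\sum_{j=0}^m\Delta U_k^\pm(j)\,H_{s_j^k}.$$

Both $r_D$ and $\dot R_D$ vanish before the first window of $D$ and after the last one. Between the windows of $s_j^k$ and $s_{j+1}^k$, the sum telescopes to

$$r_D=4m\big(U_k^\pm(j+1)-U_k^\pm(j)\big).$$

These windows are at distance $\frac1{4m}+O(n\tau)$, so there $\dot R_D=(1+O(m^3\tau))\,r_D$. Moreover $r_D=O(mh)=O(\tau^2)$ everywhere, and the windows of $D$ have total length $O(m\tau)$. The cores therefore contribute $O(\tau^4(m\tau+m^6\tau^2))$.

The remaining parts of the districts $D_k^\pm$ have total measure $O(n\tau)$, and there $\mathcal R=O(\tau^2)$. Outside the districts, $\mathcal R=0$. For small $h$ we obtain

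$$\int_0^1\!\!\int_{\Omega\setminus T}\mathcal R^2\lesssim hq+n\tau^5\lesssim\Big(\frac1m+\frac{m^3\tau}\mu\Big)\tau^2q.$$

The ratio $m^3\tau/\mu$ tends to zero with $h$, uniformly in the allowed values of $m$. So (10) holds if we first choose $m_0$ large and then $h_0$ small.

**Step 5. Conclusion.** Proposition 4.3 gives

$$\|\rho_V-\rho_{\Pi V}\|_p\gtrsim\tau q^{1/p}\asymp h^{\frac12+\frac1p}\,n^{1/4}\,2^{-n/p}.$$

For $d=1$ this is the claim. For $d\ge2$, let $m$ be the largest multiple of 4 such that $m^2\le\min\{p,\frac14\log_2(1/h)\}$, or $m_0$ if this is larger. Then $2^{-n/p}\gtrsim1$ and $n\gtrsim\min\{p,|\log h|\}$. $\square$

We finally collect the consequences for $f(\rho)=\rho^2/2$, $L\ge L_0$ and $2\le p\le\infty$.

- Theorems 2.3 and 5.1, with $\Pi=\Pi_h$, prove (2).
- Theorems 3.3 and 6.1, with $\Pi=\Pi_h$, prove (3). In particular, in every dimension, the first-order estimate on $\mathcal V_L$ holds in $L^2$ and in no $L^p$ with $p>2$.
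- Given a small $\delta$, take $\Pi=S_h$ with $h=1/\lceil L\sqrt d/\delta\rceil$. Then $W=S_hV$ belongs to $\mathcal V_L$ and $\|V-W\|_\infty\le\delta$. Hence the modulus
$$\sup\big\{\|\rho_V-\rho_W\|_p:\ V,W\in\mathcal V_L,\ \|V-W\|_\infty\le\delta\big\}$$
has the order (2), with $\delta$ in place of $h$, when $d\le3$. Under the restriction $\rho_V\ge1/2$, it has the order (3) in every dimension.
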